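# A Short Proof of the Hypergraph Cut Realization Theorem with Real Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set function is symmetric when complementing a set does not change its value. Yamaguchi (2014) proved that a symmetric real function on the subsets of a finite set is the cut capacity function of a hypergraph with real, possibly negative, capacities exactly when it vanishes on the empty set. He also determined when hyperedges of size at most $k$ suffice. We prove both statements in a few lines by giving each hyperedge $-1/2$ times its Möbius coefficient. The same viewpoint gives short proofs of his rooted, even and majority standard forms, in which the capacities are unique.

## 1 Introduction

Give each hyperedge of a hypergraph on a finite set $V$ a real capacity, and let $f(X)$ be the total capacity of the hyperedges that meet both $X$ and $V\setminus X$. Then

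$$f(\emptyset)=0\qquad\text{and}\qquad f(X)=f(V\setminus X)\quad(X\subseteq V).$$

Does every function with these two properties arise in this way? Fujishige and Patkar [2] studied such questions for graphs and directed hypergraphs. For undirected hypergraphs, with negative capacities allowed, Yamaguchi [9] proved the following about any such $f$:

1) it is a cut capacity function,
2) hyperedges of size at most $k$ suffice exactly when the Möbius coefficients of $f$ vanish on all sets of size greater than $k$, and
3) it has exactly one realization on each of several hypergraphs, called standard forms.

We refer to 1), together with its strengthening 2), as the realization theorem. In [9] it is deduced from 3). Statement 1) comes from the rooted standard form. Statement 2) comes from the even standard form, which is reached by computing the kernel of the map from capacities to cut functions.

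In this paper we prove the realization theorem directly. Choose capacities so that the hyperedges *inside* each set $X$ have total capacity $f(X)$; this can be done one set at a time. The hyperedges *cut* by $X$ are those inside neither $X$ nor $V\setminus X$, so their total capacity is

$$f(V)-f(X)-f(V\setminus X)=-2f(X).$$

Dividing by $-2$ proves 1). The chosen capacities are the Möbius coefficients of $f$, so this also proves sufficiency in 2). Necessity is a bound on the degree of a polynomial. The proof needs no standard form, distinguished vertex, alternating sum or dimension count.

We then give short proofs of all the standard forms in 3). The rooted and majority forms turn out to be cases of one statement about maximal intersecting families (Theorem 3.4).

Section 2 fixes notation and reviews the earlier arguments. The theorems are stated in Section 3 and proved in Section 4.

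## 2 Preliminaries

### 2.1 Set functions

Throughout, $V$ is a nonempty finite set. A function $f\colon 2^V\to\mathbb R$ is *symmetric* if $f(X)=f(V\setminus X)$ for all $X\subseteq V$. We start from a classical fact.

**Proposition 2.1.** *For each $g\colon 2^V\to\mathbb R$ there is exactly one $m_g\colon 2^V\to\mathbb R$ such that*

$$g(X)=\sum_{E\subseteq X}m_g(E)\qquad(X\subseteq V).\tag{1}$$

*Proof.* The condition reads $m_g(X)=g(X)-\sum_{E\subsetneq X}m_g(E)$, which defines $m_g$ by recursion on $|X|$. $\square$

The values of $m_g$ are the *Möbius coefficients* of $g$. The map $g\mapsto m_g$ is a linear bijection, and $m_g(\emptyset)=g(\emptyset)$. In [9], the restriction of $m_g$ to the sets of size $i$ is written $g^{(i)}$. The inclusion–exclusion formula [7]

$$m_g(E)=\sum_{Y\subseteq E}(-1)^{|E\setminus Y|}g(Y)\tag{2}$$

will be needed only in Section 4.3.

### 2.2 Hypergraphs

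A *hypergraph* $(V,\mathcal E)$ has a family $\mathcal E$ of nonempty subsets of $V$ as its *hyperedges*. A *capacity function* on $\mathcal E$ is a function $c\colon2^V\to\mathbb R$ that vanishes outside $\mathcal E$. When $\mathcal E$ is not specified, we require only $c(\emptyset)=0$.

A set $X$ *cuts* $E$ if $E$ meets both $X$ and $V\setminus X$. The *cut capacity function* of $c$ is

$$\kappa_c(X):=\sum_{E\text{ cut by }X}c(E),$$

and $c$ *realizes* $f$ if $\kappa_c=f$. Clearly $\kappa_c$ is symmetric and $\kappa_c(\emptyset)=0$. Sets of size at most one are never cut, so excluding the empty hyperedge loses nothing, and singleton hyperedges may be discarded from any realization.

### 2.3 Previous work

None of the results in this subsection is used in our proofs. The graph case of the realization theorem is the following.

**Theorem 2.2** (Fujishige and Patkar [2]). *A symmetric $f\colon2^V\to\mathbb R$ is realized by an undirected graph with real capacities exactly when $f(\emptyset)=0$ and $m_f(E)=0$ for all $|E|\ge3$.*

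The shortest earlier proof of 1) known to us is [9, Remark 4]. It fixes a vertex $r$, uses only hyperedges containing $r$, recovers their capacities by a rooted Möbius inversion, and relies on a comparison of dimensions. That construction does not give 2). For example, it realizes a single edge $\{u,v\}$ avoiding $r$ by putting capacities $2,-1,-1$ on $\{r,u,v\},\{r,u\},\{r,v\}$. The proof of 2) in [9] adds a kernel basis verified by binomial identities (Lemma 4.3), a recursive change of that basis (Corollary 4.4), and a case analysis of Möbius coefficients (Lemma 4.6).

A proof can also be assembled from Fourier analysis. Symmetric functions have only even Fourier coefficients (see [8]), and the Fourier expansion of a single hyperedge is known (see [5, Section 6.1]). One expands both $f$ and the hyperedges, and solves the resulting triangular system for the capacities. In our proof, one expansion of $f$ already gives the capacities.

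Subtracting the uncut hyperedges from the total is folklore; it appears, for instance, in [1, Appendix A]. The use of symmetry to obtain twice the desired function has a close precedent in the next theorem, whose authors credit the key ideas to Matúš [6].

**Theorem 2.3** (Jowett, Mo and Whittle [4, Theorem 4.4]). *If $f\colon2^V\to\mathbb R$ is symmetric and submodular with $f(\emptyset)=0$, then some polymatroid rank function $\rho$ satisfies $f(X)=\rho(X)+\rho(V\setminus X)-\rho(V)$ for all $X\subseteq V$.*

They take $\rho(X)=\frac12\bigl(f(X)+\sum_{v\in X}f(\{v\})\bigr)$. Our observation is that this halving, combined with Proposition 2.1, gives hypergraph realizations that respect the size bound.

*Remark 1.* Our numbering and comparisons refer to the technical report [9]. As we recall, its journal version credits Grishuhin [3] with an earlier basis of hyperedge cut functions. We have not been able to consult those two texts.

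## 3 Results

### 3.1 Realizability with explicit capacities

The equivalences below are Theorems 3.1 and 3.2 of [9]. We add a formula for the capacities.

**Theorem 3.1.** *Let $f\colon2^V\to\mathbb R$ be symmetric. Some hypergraph with real capacities realizes $f$ if and only if $f(\emptyset)=0$. In that case, $c=-\frac12m_f$ realizes $f$.*

**Theorem 3.2.** *Let $f\colon2^V\to\mathbb R$ be symmetric, and let $2\le k\le|V|$. Some hypergraph with real capacities and hyperedges of size at most $k$ realizes $f$ if and only if*

(i) *$f(\emptyset)=0$, and*

(ii) *$m_f(E)=0$ whenever $|E|>k$.*

The case $k=2$ is Theorem 2.2.

### 3.2 Standard forms

Let $\mathcal F$ be the space of symmetric functions $f\colon2^V\to\mathbb R$ with $f(\emptyset)=0$. Following [9], a hypergraph $(V,\mathcal E)$ is *in a standard form* if each $f\in\mathcal F$ is realized by exactly one capacity function on $\mathcal E$.

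**Theorem 3.3** ([9, Theorem 3.5]). *The hypergraph of all nonempty subsets of $V$ of even size is in a standard form.*

A family $\mathcal U\subseteq2^V$ is *maximal intersecting* if it is closed under taking supersets and contains exactly one of $X$ and $V\setminus X$ for each $X\subseteq V$. In particular, $V\in\mathcal U$ and $\emptyset\notin\mathcal U$.

**Theorem 3.4.** *Let $\mathcal U$ be a maximal intersecting family with indicator function $\chi\colon2^V\to\{0,1\}$, and let $A\in\mathcal U$. Then $(V,\mathcal U\setminus\{A\})$ is in a standard form if and only if $m_\chi(A)\ne0$.*

**Corollary 3.5** ([9, Theorems 3.4 and 3.6, Remark 3]). *The hypergraph $(V,\mathcal U\setminus\{A\})$ is in a standard form in each of the following cases:*

(a) *$\mathcal U$ consists of the sets containing a fixed vertex $r$, and $A=\{r\}$;*

(b) *$|V|$ is odd, $\mathcal U$ consists of the sets of size greater than $|V|/2$, and $A$ is any member of $\mathcal U$;*

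(c) *$|V|$ is even, $\mathcal U$ consists of the sets of size greater than $|V|/2$ and one set from each complementary pair of size $|V|/2$, and $A\in\mathcal U$ has size $|V|/2$.*

## 4 Proofs

### 4.1 Counting uncut hyperedges (Proofs of Theorems 3.1 and 3.2)

**Lemma 4.1.** *If $g\colon2^V\to\mathbb R$ satisfies $g(\emptyset)=0$, then*

$$\kappa_{m_g}(X)=g(V)-g(X)-g(V\setminus X)\qquad(X\subseteq V).$$

*Proof.* Each nonempty $E\subseteq V$ has exactly one of three properties: it lies in $X$, it lies in $V\setminus X$, or it is cut by $X$. Summing $m_g(E)$ over the three classes, and using (1) and $m_g(\emptyset)=0$, gives $g(V)=g(X)+g(V\setminus X)+\kappa_{m_g}(X)$. $\square$

*Proof of Theorem 3.1.* Necessity holds because $\emptyset$ cuts nothing. Conversely, let $f(\emptyset)=0$. By symmetry, $f(V)=0$ and $f(V\setminus X)=f(X)$, so Lemma 4.1 gives $\kappa_{m_f}=-2f$. Hence $-\frac12m_f$ realizes $f$. $\square$

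*Proof of Theorem 3.2.* Under (i) and (ii), the realization $-\frac12m_f$ vanishes on all sets of size greater than $k$, as required.

Conversely, let $f=\kappa_c$, where $c$ vanishes on all sets of size greater than $k$. Then (i) holds. Encode $X$ by setting $x_v=1$ for $v\in X$ and $x_v=0$ otherwise. The monomial $\prod_{v\in E}x_v$ is the indicator of $E\subseteq X$. By the uniqueness in Proposition 2.1, its coefficient in any multilinear polynomial representing $f$ is therefore $m_f(E)$. The three classes in the proof of Lemma 4.1 give

$$\kappa_c(X)=\sum_{E\ne\emptyset}c(E)\Bigl(1-\prod_{v\in E}x_v-\prod_{v\in E}(1-x_v)\Bigr).\tag{3}$$

This polynomial is multilinear of degree at most $k$, which proves (ii). $\square$

This completes the proof of the realization theorem.

*Remark 2.* Formula (3) holds for every capacity function. For nonempty $A\subseteq E$, the coefficient of $\prod_{v\in A}x_v$ in the bracket is $-(-1)^{|A|}$ if $A\ne E$, and $-1-(-1)^{|A|}$ if $A=E$. Thus $c\ge0$ implies $(-1)^{|A|}m_{\kappa_c}(A)\le0$, the necessary sign condition in [9, Theorem 3.3]. Like [9], we do not characterize realizability with nonnegative capacities.

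### 4.2 The even standard form (Proof of Theorem 3.3)

Let $c$ be a nonzero capacity function on the nonempty even sets, and take a largest $A$ with $c(A)\neq0$. In (3), only the term $E=A$ contributes to the monomial $\prod_{v\in A}x_v$. Since $|A|$ is even, we get $m_{\kappa_c}(A)=-2c(A)\ne0$, so $\kappa_c\neq0$. The linear map $c\mapsto\kappa_c\in\mathcal F$ is therefore injective.

There are $2^{|V|-1}-1$ nonempty even sets. This is also $\dim\mathcal F$, because a member of $\mathcal F$ has one free value for each complementary pair other than $\{\emptyset,V\}$. Hence the map is bijective. $\square$

*Remark 3.* The coefficient $-2c(A)$ is a special case of [9, Lemma 4.6], which is applied there after the even form has been established. Chakrabarty and Liao [1] also use the Möbius transform of the cut function to reconstruct even hypergraphs. The only change here is to read off this one coefficient first, which makes the kernel computation unnecessary.

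### 4.3 Rooted and majority standard forms (Proofs of Theorem 3.4 and Corollary 3.5)

The argument extends the idea of [9, Remarks 4 and 5] to all maximal intersecting families.

*Proof of Theorem 3.4.* The sets outside $\mathcal U$ form a family closed under taking subsets. By (1) and (2), a function $g$ vanishes outside $\mathcal U$ if and only if $m_g$ does. So the capacity functions on $\mathcal U$ are exactly the functions $m_g$ with $g$ vanishing outside $\mathcal U$. For such $g$, Lemma 4.1 gives

$$\kappa_{m_g}(X)=g(V)-g(X)\qquad(X\in\mathcal U).$$

Let $f\in\mathcal F$. A symmetric function is determined by its values on $\mathcal U$, so $m_g$ realizes $f$ if and only if $g(X)=g(V)-f(X)$ for all $X\in\mathcal U$. Since $f(V)=0$, this is equivalent to $g=t\chi-f\chi$ for some $t\in\mathbb R$, and then $t=g(V)$. The realizations of $f$ on $\mathcal U$ are therefore the pairwise distinct functions

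$$c_t=t\,m_\chi-m_{f\chi}\qquad(t\in\mathbb R).$$

Those on $\mathcal U\setminus\{A\}$ are the ones with $c_t(A)=0$. This equation has exactly one solution $t$ if and only if $m_\chi(A)\ne0$. $\square$

*Proof of Corollary 3.5.* Each of the three families is maximal intersecting, so it suffices to check that $m_\chi(A)\ne0$. In (a) and (c), no proper subset of $A$ belongs to $\mathcal U$, so (2) gives $m_\chi(A)=1$.

In (b), put $q=(|V|+1)/2$ and $a=|A|\ge q$. Substituting $\binom aj=\binom{a-1}{j-1}+\binom{a-1}{j}$ makes the sum in (2) telescope:

$$m_\chi(A)=\sum_{j=q}^{a}(-1)^{a-j}\binom aj=(-1)^{a-q}\binom{a-1}{q-1}\ne0.\qquad\square$$
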